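# Bayesian Bandit Learning with Limited Information Acquisition: An Exponential Gap to the Rate-Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory assigns to each tolerated level of regret $D$ a number $\mathcal R(D)$, the information about the environment that an action with that regret must carry. Capacity-limited Bayesian reinforcement learning treats this number as the information an agent has to acquire. We ask whether an agent can actually learn on this budget. We study multi-armed bandits with means in $[0,1]$, let the agent filter each reward however it likes, and charge it only for what the filtered rewards reveal about the environment.

In every Bernoulli bandit with independent arms of prior variance at least $v$, average regret $D$ requires at least $v(e^{\mathcal R(D)}-22)/4000$ nats, at every horizon. The order $e^{\mathcal R(D)}$ is exact for priors whose conditional densities are bounded above and below, when $D$ is small and there are at least $D^{-2}$ arms and $D^{-6}$ periods.

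With Gaussian rewards, every prior admits an agent that acquires at most $\mathcal R(D)+\log(1/\varepsilon)+4$ nats and has long-run average regret at most $D+\varepsilon$. This saving can be very slow to obtain. In the bounded-density regime above, we determine the least information needed at horizon $T$ up to a factor $O(\log\log T)$. It falls to order $\mathcal R(D)$ only when $T$ is doubly exponential in $\mathcal R(D)$.

## 1 Introduction

A normative theory of bounded learning must identify a scarce resource and say what can be achieved with a given amount of it. Information is an attractive choice of resource because it does not depend on how the learner is built. A line of work on Bayesian exploration develops this idea through rate-distortion theory (Russo and Van Roy, 2022; Arumugam and Van Roy, 2021, 2022; Lu et al., 2023). There, an agent gives up on the optimal action and pursues a *target action* that is nearly as good but carries far less information about the environment.

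Arumugam, Ho, Goodman, and Van Roy (2023) propose this framework as an account of capacity-limited cognition. One of their notions of capacity is a ceiling on the information that an agent obtains by interacting with its environment. In discussing their Corollary 1, they describe an agent that stays below such a ceiling while incurring the loss given by Shannon's distortion-rate function. This reading presumes that the information *contained in* a good decision is also enough to *learn* it.

There is reason for doubt. Shannon's encoder sees the whole source before it chooses what to transmit. A learner sees one noisy reward at a time, and while searching for a good action it learns about the actions it will reject. However, a learner can also direct its attention, and a well-chosen way of ignoring rewards might avoid this waste. The question is whether any such way exists.

We answer this question for multi-armed bandits in two parts. For discrete rewards, attention cannot close the gap: under broad conditions on the prior, the information acquired is exponential in the rate of the target (Theorems 1 and 2). For Gaussian rewards, attention closes the gap for every prior, up to an additive logarithmic term (Theorem 3). For priors with bounded conditional densities and many arms, though, doing so takes doubly exponential time, and we give the trade-off between information and time (Theorem 4). Proofs appear in the appendices.

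## 2 Capacity-Limited Information Acquisition

This section defines the learning problem and the quantity we compare with the rate-distortion function.

### 2.1 Preliminaries

Logarithms are natural, $\mathbb I$ denotes mutual information, and $[T]=\{1,\dots,T\}$. We write $\mathbb E_t$ and $\mathbb I_t$ for quantities conditioned on the realized history $H_t$. We use the chain rule, the data-processing inequality, and the bound

$$\mathbb I(X;Y)\le \mathbb E\big[D_{\mathrm{KL}}(p(Y\mid X)\,\|\,Q)\big],\tag{1}$$

which holds for every fixed distribution $Q$ (Cover and Thomas, 2006).

### 2.2 Problem Formulation

There is a finite set $\mathcal A$ of $K$ arms. The environment is the vector of mean rewards $\mathcal E=\theta\in[0,1]^{\mathcal A}$, drawn from a known prior. We write $\theta_{-a}$ for the means of the arms other than $a$. The reward model is a known measurable family $(P_x)_{x\in[0,1]}$ in which $P_x$ has mean $x$. Our main examples are $\mathrm{Bernoulli}(x)$ and the Gaussian model $\mathcal N(x,1)$.

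The initial history $H_1$ is a random seed independent of $\mathcal E$. In period $t$ the agent chooses, as measurable functions of $H_t$, an arm $A_t$ and an *attention filter* $\phi_t$. A filter is any Markov kernel from rewards to real-valued percepts. The agent earns $Y_t\sim P_{\theta_{A_t}}$ but perceives only $O_t\sim\phi_t(\cdot\mid Y_t)$, and $H_{t+1}=(H_t,A_t,O_t)$.

A constant filter ignores the reward. The identity filter gives the usual bandit protocol, so our lower bounds cover Thompson Sampling, its rate-distortion variants, and all other standard algorithms.

With distortion $d(a,\theta)=\max_{a'}\theta_{a'}-\theta_a$, performance is measured by

$$\mathrm{BayesRegret}(T)=\mathbb E\Big[\sum_{t=1}^T d(A_t,\mathcal E)\Big].$$

### 2.3 The Rate of a Target and the Cost of Learning It

The rate-distortion function of the prior is

$$\mathcal R(D)=\inf_{p(\widetilde A\mid\mathcal E)}\mathbb I(\mathcal E;\widetilde A)\quad\text{such that}\quad\mathbb E[d(\widetilde A,\mathcal E)]\le D.$$

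It is finite and convex on $[0,\infty)$, and hence continuous on $(0,\infty)$. Its counterpart for learning is the *acquisition function*

$$\mathcal I_T(D)=\inf_{\text{agents}}\mathbb I(\mathcal E;H_{T+1})\quad\text{such that}\quad\mathrm{BayesRegret}(T)\le TD,$$

with $\inf\emptyset=\infty$. This accounting favors the agent, since computation, memory, reward noise, and everything the filters discard are free.

**Fact 1.** For every prior, reward model, $T$ and $D$, we have $\mathcal I_T(D)\ge\mathcal R(D)$.

To see this, add to the seed an independent period drawn uniformly from $[T]$, and let $\widehat A$ be the arm played in that period. Then $\widehat A$ is a function of $H_{T+1}$, and its expected distortion is $\mathrm{BayesRegret}(T)/T$. Data processing gives the claim. We use this $\widehat A$ throughout.

Some results use a condition that allows correlated arms. A prior is *$b$-regular*, for $b\in(0,1]$, if for every $a$ the law of $\theta_a$ given $\theta_{-a}$ has a density on $[0,1]$ with values in $[b,1/b]$. Independent $\mathrm{Beta}(1,1)$ priors qualify. So does any mixture of product priors whose marginal densities lie in that range.

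**Assumption 1.** The prior is $b$-regular, $0<D\le D_0$, and $K\ge D^{-2}$.

Here and below, $D_0$, $c$ and $C$ are positive constants that depend only on $b$ and the reward model. The values of $c$ and $C$ may change from line to line.

**Fact 2.** Under Assumption 1, $|\mathcal R(D)-\log(1/D)|\le C$.

## 3 Fundamental Limits for Multi-Armed Bandits

We now determine how far $\mathcal I_T(D)$ lies above $\mathcal R(D)$, first for discrete rewards and then for Gaussian rewards.

### 3.1 Discrete Rewards

Our first result places no restriction on the number of arms or the horizon, and the arms may have different priors.

**Theorem 1.** Consider a Bernoulli bandit whose means are independent under the prior, each with variance at least $v>0$. For every $D>0$ and every $T$,

$$\mathcal I_T(D)\ \ge\ \frac{v}{4000}\Big(e^{\mathcal R(D)}-22\Big).$$

The reason is that every percept derived from a Bernoulli reward has a likelihood that is affine in the arm's mean. Evidence that separates excellent arms from the rest therefore also separates mediocre arms from poor ones. We show that no adaptive sequence of filters avoids this, so each arm that receives serious consideration costs order $v$ nats. A target action can choose among $N$ candidates for only $\log N$ nats.

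Some dependence on $v$ is necessary. Suppose each mean independently equals $1$ with probability $1/K$ and $0$ otherwise. Any action with expected distortion at most $1/2$ has mean $1$ with probability at least $0.13$, so $\mathcal R(1/2)\ge0.13\log K-\log2$. Yet scanning the arms until the first success acquires at most $\log(K+1)$ nats and has total regret at most $K$.

For regular priors the exponential order is exact. The upper bound comes from a simple form of satisficing.

> **Algorithm 1: Sequential Screening**
>
> **Input:** a test that pulls one arm repeatedly and then accepts or rejects it.
> 1. Apply the test to the arms in a fixed order until one is accepted.
> 2. Play that arm in all remaining periods, with a constant filter. If every arm is rejected, do the same with an arbitrary arm.

**Theorem 2.** Suppose that rewards take values in a finite subset of $[0,1]$ and that Assumption 1 holds. Then

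$$c\,e^{\mathcal R(D)}\ \le\ \mathcal I_T(D)\ \le\ C\,e^{\mathcal R(D)},$$

where the lower bound holds for every $T$ and the upper bound for $T\ge D^{-6}$.

In this regime, a budget of $R$ nats yields average regret of order $1/R$. The distortion-rate function predicts order $e^{-R}$. Taking $D$ to be a small multiple of $1/\log K$ gives a concrete case.

**Corollary 1.** Consider $K$ Bernoulli arms with independent uniform priors, with $K$ sufficiently large. For every $T$, every agent with $\mathbb I(\mathcal E;H_{T+1})\le\log K$ has $\mathrm{BayesRegret}(T)\ge cT/\log K$.

At capacity $\log K$ the distortion-rate function is zero, whether the distortion is regret or squared regret. Corollary 1 of Arumugam et al. (2023) then gives the regret bound $\sqrt{KT\log K/2}$. Once $T\ge CK\log^3K$, no agent can meet that bound while acquiring only $\log K$ nats. The capacity in their bound measures the target, and cannot in general be read as a ceiling on acquisition.

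### 3.2 Gaussian Rewards

A Gaussian reward has tails, and the probability of a far tail event grows exponentially with the mean. An agent that attends only to such events can run a race among the arms while learning almost nothing about the losers.

> **Algorithm 2: Race to the First Click**
>
> **Input:** a distribution $q$ on $\mathcal A$ and a parameter $\beta\ge0$.
> 1. In each period, draw $A_t\sim q$ independently.
> 2. Perceive a *click* with probability $\frac12e^{\beta(Y_t-\beta-1)}\mathbf 1\{Y_t\le\beta+1\}$, and silence otherwise.
> 3. After the first click, play the arm that produced it forever, with a constant filter.

**Theorem 3.** Suppose that rewards are Gaussian. For every prior on $[0,1]^{\mathcal A}$, every $D\ge0$ and every $\varepsilon\in(0,1]$, there are $q$ and $\beta$ such that Algorithm 2 satisfies, for all $T$,

$$\mathbb I(\mathcal E;H_{T+1})\le\mathcal R(D)+\log\frac1\varepsilon+4,$$

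$$\mathrm{BayesRegret}(T)\le T(D+\varepsilon)+4\exp\Big(\frac{2(\mathcal R(D)+1)^2}{\varepsilon^2}\Big).$$

Together with Fact 1, this is a coding theorem for learning. It allows arbitrary correlation, and neither bound involves the number of arms. The waiting time in the regret bound is very large, and our last theorem shows that a long wait is unavoidable. For $T\ge16$, let

$$k_T=\frac{\log T}{\log\log T}.$$

**Theorem 4.** Suppose that rewards are Gaussian and that Assumption 1 holds. Then

$$c\Big(\mathcal R(D)+\frac{e^{\mathcal R(D)}}{k_T^2}\Big)\ \le\ \mathcal I_T(D)\ \le\ C\Big(\mathcal R(D)+\frac{e^{\mathcal R(D)}\log k_T}{k_T^2}\Big),$$

where the lower bound holds for $T\ge16$ and the upper bound for $T\ge D^{-6}$.

Within $T$ periods, filtered Gaussian rewards can measure polynomials of the mean up to degree about $k_T$. Such a polynomial can concentrate on a window of width $k_T^{-2}$ at the top of $[0,1]$, and on no smaller window. This limits the saving from attention to a factor of order $k_T^2$. Substituting horizons into Theorem 4 locates the transition.

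**Corollary 2.** In the setting of Theorem 4, fix $b$ and let $D\to0$.

1. If $T=\lceil D^{-p}\rceil$ for a fixed $p\ge6$, then $\mathcal I_T(D)=e^{(1-o(1))\mathcal R(D)}$.
2. If $T=\lceil\exp(e^{\gamma\mathcal R(D)})\rceil$ for a fixed $\gamma\in(0,\frac12)$, then $\mathcal I_T(D)=e^{(1-2\gamma+o(1))\mathcal R(D)}$.
3. If $T$ has the same form with a fixed $\gamma>\frac12$, then $\mathcal I_T(D)=\Theta(\mathcal R(D))$.

### 3.3 Summary

Under Assumption 1, an agent that reaches average regret $D$ within polynomially many periods acquires exponentially more information than its target contains. This holds for both discrete and Gaussian rewards. More time does not help with discrete rewards. With Gaussian rewards it eventually reduces the cost to the order of the rate.

## 4 Discussion

We close by relating these results to earlier work and describing their limits.

### 4.1 Related Work on Information and Exploration

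Russo and Van Roy (2022) and Arumugam and Van Roy (2021, 2022) bound regret through the information gained *about a target*. Xu, Zhu, and Van Roy (2026) use the information that an action must carry to reach a reward level in their definition of open-ended learning. Our lower bounds concern the additional information that must be acquired along the way.

Shufaro et al. (2025) bound worst-case Bayesian regret in terms of the information accumulated about the optimal decision. That quantity is at most $\log K$, so it cannot display the gap studied here. Gu, Han, and Qian (2025) describe how mutual information grows over time when one arm is better than the others by a fixed margin.

The closest lower bound we know is due to Huang et al. (2026). In studying memory and batching, they show that an algorithm with near-minimax regret must acquire $\Omega(K)$ bits under a particular hard prior. Our lower bounds require good performance only under the agent's own prior, and they apply to whole classes of priors through the rate-distortion function. We know of no earlier general comparison between $\mathcal I_T(D)$ and $\mathcal R(D)$ beyond Fact 1.

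Several ingredients come from elsewhere:

- Charging a chosen signal by its mutual information is the premise of rational inattention (Sims, 2003). The logit form of optimal channels is classical; see Matějka and McKay (2015).
- Splitting information across arms, and using a Hellinger-type quantity for each arm, follows work on information complexity (Bar-Yossef et al., 2004; Barak et al., 2010; Braverman et al., 2016).
- The conditional selection probabilities in Lemma 3 are the reduced forms of auction theory (Border, 1991).
- Algorithm 2 adapts channel simulation by rejection sampling and Poisson races (Harsha et al., 2010; Li and El Gamal, 2018) to a setting where no encoder sees the source.
- Our screening tests use the run strategy of Berry et al. (1997), Hermite estimators as in Cai and Low (2011), and the normal mixture of Robbins (1970).

The importance of rare, extreme evidence to a constrained learner already appears in Hellman and Cover (1970).

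### 4.2 Scope and Other Information Bottlenecks

Arumugam et al. (2023) cite evidence that sensory systems resolve much more than behavior reflects, and they interpret it as a bottleneck on choice. Our results suggest a complementary explanation. In the bandits studied here, even a learner that minimizes what it perceives must perceive far more than a good choice needs to express.

The model has limits. Filters act on one reward at a time, and means lie in $[0,1]$. We measure acquisition, so forgetting earns no refund. The Gaussian agents need finely tuned filters and are not proposed as psychological models. We leave open the factor $\log k_T$ in Theorem 4, the necessity of the term $\log(1/\varepsilon)$ in Theorem 3, and the extension to general Markov decision processes.

### 4.3 Conclusion

The information in a good decision and the information needed to learn it can differ exponentially, even with optimal attention. A theory that limits what agents acquire must therefore account for the form of their feedback and the time available, as well as the rate of their target.

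## Appendix A. Proof of Theorem 1

We develop the argument in enough generality to give all three lower bounds. Write $p_x(y)$ for the density of $P_x$ with respect to a probability measure $\mu$. Given a law $\nu$ on $[0,1]$, let $\|\cdot\|_\infty$ denote the $\nu$-essential supremum.

We say that $\nu$ has *resolution* $(\kappa,\xi)$ if there is a finite-dimensional space $\mathcal G$ of bounded measurable functions, containing the constants, such that

$$\|g\|_\infty^2\le\kappa\int g^2\,d\nu\quad\text{for all }g\in\mathcal G,\qquad\int\operatorname{dist}\big(x\mapsto p_x(y),\mathcal G\big)\,\mu(dy)\le\xi .$$

Distance is measured in $\|\cdot\|_\infty$. Note that $\kappa\ge1$.

Our first lemma says that, while beliefs remain near the prior, a percept cannot change them much at any point without being informative overall.

**Lemma 1.** Let $\nu$ have resolution $(\kappa,\xi)$. Let $X$ have density $f$ with respect to $\nu$, where $\int f\log f\,d\nu\le1/(14\kappa)$. Let $O$ be any filtered draw from $P_X$. Write the posterior density as $f\ell_O$, where $\ell_O$ is the normalized likelihood, and set $s=\|\ell_O-1\|_\infty$. Then

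$$\mathbb E\Big[\frac{s^2}{1+s}\Big]\le32\kappa\,\mathbb I(X;O)+6\sqrt\kappa\,\xi .$$

*Proof.* Let $\psi(u)=u\log u-u+1\ge0$. Since $\psi\ge1/7$ on $[0,1/2]$ and $\int\psi(f)\,d\nu\le1/(14\kappa)$, we have $\nu\{f<1/2\}\le1/(2\kappa)$. Write $\|g\|_f^2=\int g^2f\,d\nu$. For $g\in\mathcal G$,

$$\|g\|_f^2\ge\frac12\Big(\int g^2d\nu-\frac{\|g\|_\infty^2}{2\kappa}\Big)\ge\frac{\|g\|_\infty^2}{4\kappa}.\tag{2}$$

Apply the filter to a draw from $\mu$. Let $m$ be the law of the resulting percept, and let $\mu(\cdot\mid o)$ be the conditional law of the draw. Under mean $x$, the percept has $m$-density

$$g_o(x)=\int p_x(y)\,\mu(dy\mid o).$$

Thus $O$ has $m$-density $\bar g_o=\int g_of\,d\nu$, and $\ell_o=g_o/\bar g_o$. Put $r=\operatorname{dist}(\ell_O,\mathcal G)$. Distance to a subspace is a seminorm, so

$$\mathbb E[r]\le\int\operatorname{dist}(g_o,\mathcal G)\,m(do)\le\xi.$$

Choose $g\in\mathcal G$ within distance $r$ of $\ell_O-1$. By (2),

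$$s\le\|g\|_\infty+r\le2\sqrt\kappa\,\|\ell_O-1\|_f+3\sqrt\kappa\,r.$$

Hence either $s\le6\sqrt\kappa\,r$ or $s^2\le16\kappa\|\ell_O-1\|_f^2$.

Taylor's theorem gives $\psi(u)\ge(u-1)^2/(2\max\{u,1\})$, and so $\|\ell_O-1\|_f^2\le2(1+s)\int\psi(\ell_O)f\,d\nu$. In either case,

$$\frac{s^2}{1+s}\le32\kappa\int\psi(\ell_O)f\,d\nu+6\sqrt\kappa\,r.$$

The integral is the divergence of the posterior from the law of $X$, and its expectation is $\mathbb I(X;O)$. ∎

We next bound how often any arm can be selected, whatever its mean.

**Lemma 2.** Suppose that, for every $a$, the law of $\theta_a$ given $\theta_{-a}$ almost surely has resolution $(\kappa,\xi)$. For any agent, there are functions $W_a=W_a(\theta_{-a})\ge0$ such that, for all Borel sets $B$,

$$\mathbb P(\widehat A=a,\ \theta_a\in B\mid\theta_{-a})\le W_a\,\mathbb P(\theta_a\in B\mid\theta_{-a}),$$

and

$$\sum_a\mathbb E[W_a]\le W:=4+568\kappa\,\mathbb I(\mathcal E;H_{T+1})+96\sqrt\kappa\,\xi T.$$

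*Proof.* We may assume that $\mathbb I(\mathcal E;H_{T+1})$ is finite.

*One arm.* Fix $a$, and in this step condition everything on $\theta_{-a}$. Let $\nu$ be the law of $\theta_a$, let $I_a=\mathbb I(\theta_a;H_{T+1})$, and let $n_a$ be the expected number of pulls of $a$. Take $B$ with $\nu(B)>0$. Let $f_t$ be the posterior density of $\theta_a$ with respect to $\nu$, and define

$$M_t=\frac{\mathbb P(\theta_a\in B\mid H_t)}{\nu(B)},\qquad J_t=\int f_t\log f_t\,d\nu .$$

The process $M$ is a nonnegative martingale with $M_1=1$. The process $J$ is a nonnegative submartingale with $\mathbb E[J_{T+1}]=I_a$. Both move only when $a$ is pulled. By Doob's inequality,

$$\mathbb P\Big(\max_tJ_t>\frac1{14\kappa}\Big)\le14\kappa I_a.\tag{3}$$

Let $\sigma$ be the first $t\le T+1$ with $M_t\ge4$ or $J_t>1/(14\kappa)$, and let $\sigma=\infty$ if there is none.

Consider a period $t<\sigma$ with $A_t=a$ and $M_t>0$. The ratio $L=M_{t+1}/M_t$ is a weighted average of $\ell_{O_t}$ over $B$. Therefore $|L-1|\le s$, with $s$ as in Lemma 1, and

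$$(\sqrt L-1)^2\le\frac{(L-1)^2}{1+L}\le\frac{2(L-1)^2}{1+|L-1|}\le\frac{2s^2}{1+s}.$$

Let $\Psi(u)=(\sqrt u-1)^2$. Using $\mathbb E_t[L]=1$, $\sqrt{M_t}\le2$ and Lemma 1,

$$\mathbb E_t[\Psi(M_{t+1})]-\Psi(M_t)=\sqrt{M_t}\;\mathbb E_t\big[(\sqrt L-1)^2\big]\le128\kappa\,\mathbb I_t(\theta_a;O_t)+24\sqrt\kappa\,\xi .$$

In every other period before $\sigma$ the increment is zero. Summing and applying the chain rule gives

$$\mathbb E[\Psi(M_{\sigma\wedge(T+1)})]\le128\kappa I_a+24\sqrt\kappa\,\xi n_a.\tag{4}$$

Now split according to whether $\sigma$ is finite:

$$\frac{\mathbb P(\widehat A=a,\theta_a\in B)}{\nu(B)}\le\mathbb E\big[M_{T+1}\mathbf 1\{\widehat A=a,\sigma=\infty\}\big]+\mathbb E\big[M_\sigma\mathbf 1\{\sigma<\infty\}\big].$$

The first term is at most $4\mathbb P(\widehat A=a)$. In the second, either $M_\sigma\ge4$, in which case $M_\sigma\le4\Psi(M_\sigma)$, or $M_\sigma<4$ and the event in (3) occurs. By (3) and (4), the first claim holds with

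$$W_a=4\mathbb P(\widehat A=a)+568\kappa I_a+96\sqrt\kappa\,\xi n_a.$$

*Summing over arms.* Average over $\theta_{-a}$ and sum over $a$. The selection probabilities sum to $1$, and the expected pull counts sum to $T$. For the information terms, the chain rule gives

$$\sum_a\mathbb I(\theta_a;H_{T+1}\mid\theta_{-a})=\sum_{t=1}^T\mathbb E\Big[\sum_a\mathbb I_t(\theta_a;O_t\mid\theta_{-a})\Big].$$

Only $a=A_t$ contributes to the inner sum, and its contribution is at most $\mathbb I_t(\mathcal E;O_t)$. The total is therefore at most $\mathbb I(\mathcal E;H_{T+1})$. ∎

Lemma 2 does not bound the rate of $\widehat A$ itself, since the identity of the selected arm could encode facts about other arms. For independent arms, we can remove this dependence at no loss of reward.

**Lemma 3.** Suppose the means are independent. Let $\widehat A$ have expected distortion at most $D>0$, and suppose that $\mathbb P(\widehat A=a,\theta_a\in B)\le w_a\mathbb P(\theta_a\in B)$ for all $a$ and $B$. Then

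$$\mathcal R(D)\le\log\Big(2e\sum_aw_a\Big).$$

*Proof.* Fix $\varepsilon\in(0,1)$ and round the means to $Z_a=\varepsilon\lfloor\theta_a/\varepsilon\rfloor$. Let $A'$ equal $\widehat A$ with probability $1-\varepsilon$ and an independent uniform arm otherwise. The channel from $Z$ to $A'$ is strictly positive on the finite support of $Z$, and

$$h_a(x):=\mathbb P(A'=a\mid Z_a=x)\le w_a':=w_a+\varepsilon/K.$$

Among all channels $\delta(a\mid z)$ that induce these same functions $h_a$, choose one that maximizes the conditional entropy of its output $\widetilde A$ given $Z$. The maximizer is strictly positive. Otherwise, mixing in a small amount of the positive feasible channel would increase the entropy, because $-u\log u$ has infinite slope at zero.

The constraints are linear, so Lagrange multipliers give positive functions $u_a$ with

$$\delta(a\mid z)=\frac{u_a(z_a)}{U(z)},\qquad U(z)=\sum_{a}u_a(z_a).$$

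Let $F$ be the distribution function of $U(Z)$, and let $Z'$ be an independent copy of $Z$. Since the coordinates are independent,

$$h_a(z_a)=\mathbb E\Big[\frac{u_a(z_a)}{u_a(z_a)+\sum_{a'\ne a}u_{a'}(Z'_{a'})}\Big]\ge\mathbb E\Big[\frac{u_a(z_a)}{U(z)+U(Z')}\Big]\ge\frac{\delta(a\mid z)\,F(U(z))}{2}.$$

Thus $\delta(a\mid z)\le2w_a'/F(U(z))$. Also, $\mathbb P(F(U(Z))\le x)\le x$ for all $x\ge0$, so $\mathbb E[-\log F(U(Z))]\le1$. Applying (1) with $Q(a)$ proportional to $w_a'$ yields

$$\mathbb I(\mathcal E;\widetilde A)=\mathbb I(Z;\widetilde A)\le\log\Big(2\sum_aw'_a\Big)+1.$$

The pairs $(\widetilde A,Z_{\widetilde A})$ and $(A',Z_{A'})$ have the same law. Hence $\mathbb E[\theta_{\widetilde A}]\ge\mathbb E[Z_{A'}]\ge\mathbb E[\theta_{\widehat A}]-2\varepsilon$, and

$$\mathcal R(D+2\varepsilon)\le\log\Big(2e\Big(\varepsilon+\sum_aw_a\Big)\Big).$$

Let $\varepsilon\to0$ and use the continuity of $\mathcal R$ at $D$. ∎

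*Proof of Theorem 1.* Let $\mathcal G$ be the affine functions. It contains both Bernoulli likelihoods, so $\xi=0$. For $g(x)=\alpha+\beta(x-\mathbb E[\theta_a])$, Cauchy–Schwarz gives

$$\|g\|_\infty^2\le(|\alpha|+|\beta|)^2\le(1+1/v)\big(\alpha^2+\beta^2\operatorname{Var}(\theta_a)\big).$$

Since $v\le1/4$, we may take $\kappa=5/(4v)$. For any agent with regret at most $TD$, apply Lemma 2 and then Lemma 3 with $w_a=\mathbb E[W_a]$. This gives

$$e^{\mathcal R(D)}\le2e\Big(4+\frac{710}{v}\,\mathbb I(\mathcal E;H_{T+1})\Big)\le22+\frac{4000}{v}\,\mathbb I(\mathcal E;H_{T+1}).\qquad∎$$

## Appendix B. Proof of Theorem 2

Under a $b$-regular prior, $\theta_a$ has density in $[b,1/b]$ given any subset of the other means. The same is true given any history in which $a$ has not been pulled, since the likelihood of that history depends only on $\theta_{-a}$.

Conditioning on the means one at a time gives $\mathbb P(\max_a\theta_a\le1-u)\le e^{-buK}$. Hence $\mathbb E[1-\max_a\theta_a]\le1/(bK)\le D$ when $D_0\le b$. For any random arm $A$, it follows that

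$$\mathbb E[d(A,\mathcal E)]\le D\quad\Longrightarrow\quad\mathbb E[1-\theta_A]\le2D.\tag{5}$$

*Proof of Fact 2.* Let $\widetilde A$ be the first arm with mean at least $1-D/2$, or the last arm if there is none. Its expected distortion is at most $D/2+e^{-bDK/2}$, which is at most $D$ for small $D_0$. Its index has mean at most $2/(bD)$, so its entropy is at most $\log(2e/(bD))$.

Conversely, let $\widetilde A$ have expected distortion at most $D$. Let $A'$ have the same law as $\widetilde A$ and be independent of $\mathcal E$. The Donsker–Varadhan inequality and (5) give

$$\mathbb I(\mathcal E;\widetilde A)\ge-\frac{\mathbb E[1-\theta_{\widetilde A}]}D-\log\mathbb E\big[e^{-(1-\theta_{A'})/D}\big]\ge-2+\log\frac bD.\qquad∎$$

*Lower bound in Theorem 2.* Whenever Lemma 2 applies, $\theta_{\widehat A}$ has Lebesgue density at most $W/b$, so $\mathbb E[1-\theta_{\widehat A}]\ge b/(2W)$. By (5), any agent with regret at most $TD$ therefore satisfies

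$$\frac b{4D}\le4+568\kappa\,\mathbb I(\mathcal E;H_{T+1})+96\sqrt\kappa\,\xi T.\tag{6}$$

For a finite reward alphabet, let $\mathcal G$ be the span of the functions $x\mapsto P_x(\{y\})$. It contains the constants, and $\xi=0$. An orthonormal basis $(e_i)$ of $\mathcal G$ in $L^2[0,1]$ consists of bounded functions. By Cauchy–Schwarz, we may take $\kappa=b^{-1}\sum_i\|e_i\|_\infty^2$. For small $D_0$, (6) gives $\mathbb I(\mathcal E;H_{T+1})\ge c/D$, and Fact 2 completes the proof. ∎

The next lemma reduces the analysis of Algorithm 1 to that of a single test.

**Lemma 4.** Consider a test that uses at most $n$ pulls. On an arm of mean $1-u$, let $\alpha(u)$ be its acceptance probability and $Q_u$ the law of its percepts. Suppose that, for some law $Q$,

$$\bar\alpha:=\int_0^1\alpha(u)\,du>0,\qquad\int_0^1u\,\alpha(u)\,du\le\varepsilon\bar\alpha,\qquad\int_0^1D_{\mathrm{KL}}(Q_u\|Q)\,du\le\iota .$$

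Under a $b$-regular prior, Algorithm 1 satisfies

$$\mathbb I(\mathcal E;H_{T+1})\le\frac{\iota}{b^2\bar\alpha},\qquad\mathrm{BayesRegret}(T)\le\frac n{b\bar\alpha}+T\Big(\frac\varepsilon{b^2}+e^{-b\bar\alpha K}\Big).$$

*Proof.* Let screening run to completion, which can only increase the information acquired. Given the past, each newly tested arm has density in $[b,1/b]$, so it is accepted with probability at least $b\bar\alpha$. The expected number of tests is therefore at most $1/(b\bar\alpha)$, and all $K$ tests fail with probability at most $e^{-b\bar\alpha K}$.

Given the past, a test contributes at most $\iota/b$ to the mutual information, by (1). It contributes at most $\varepsilon\bar\alpha/b$ to the expected shortfall of the accepted arm from $1$. Multiply each contribution by the expected number of tests. Finally, charge regret at most $1$ for each screening period and for each period after all tests have failed. ∎

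*Upper bound in Theorem 2.* Filter a reward $y$ into a $\mathrm{Bernoulli}(y)$ percept. Reject the arm at the first $0$, and accept it after $m$ consecutive ones. Then $\alpha(u)=(1-u)^m$, so we may take $n=m$, $\bar\alpha=1/(m+1)$ and $\varepsilon=1/(m+2)$.

Let $Q=\int_0^1Q_u\,du$. The average divergence is then a mutual information, so it is at most the entropy of the run length under $Q$. This run length is a truncation of a variable taking the value $j\ge0$ with probability $1/((j+1)(j+2))$. That variable has finite entropy, so $\iota$ is an absolute constant.

Set $m=\lceil3/(b^2D)\rceil$. For $K\ge D^{-2}$, $T\ge D^{-6}$ and small $D_0$, each of the three regret terms in Lemma 4 is at most $TD/3$. The information acquired is at most $C/D$, and Fact 2 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Write $R=\mathcal R(D)$, and let $\Phi$ be the standard normal distribution function.

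*Choosing $q$ and $\beta$.* Take a channel with expected distortion at most $D$ and rate at most $R+1-\log2$. Let $q$ be its output law. Define

$$g_\beta(x)=e^{\beta x}\Phi(1-x),\qquad\delta_\beta(a\mid\theta)\propto q(a)\,g_\beta(\theta_a).$$

Let $D_\beta$ be the expected distortion of $\delta_\beta$, and let $r_\beta=\mathbb E[D_{\mathrm{KL}}(\delta_\beta(\cdot\mid\mathcal E)\|q)]$.

For each $\theta$, the law $\delta_\beta(\cdot\mid\theta)$ minimizes $D_{\mathrm{KL}}(\delta\|q)-\sum_a\delta(a)\log g_\beta(\theta_a)$ over $\delta$. Compare it with the channel we started from, and use $\frac12\le\Phi(1-x)\le1$ on $[0,1]$. This gives

$$r_\beta+\beta D_\beta\le R+1+\beta D.$$

In particular, $D_\beta\le D+\varepsilon$ at $\beta=(R+1)/\varepsilon$. Since $D_\beta$ is continuous, there is a smallest $\beta\ge0$ with $D_\beta\le D+\varepsilon$, and we use this value. Either $\beta=0$ or $D_\beta=D+\varepsilon$. In both cases,

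$$r_\beta\le R+1-\beta\varepsilon,\qquad\beta\le(R+1)/\varepsilon.\tag{7}$$

*Regret.* Completing the square shows that an arm of mean $x$ clicks with probability

$$z(x)=2z_0\,g_\beta(x),\qquad z_0=\tfrac14e^{-\beta^2/2-\beta}.$$

The filter never clicks with probability above $1/2$. Given $\theta$, the click probability per period, $\bar z=\sum_aq(a)z(\theta_a)$, therefore lies between $z_0$ and $\min\{\frac12,2e^\beta z_0\}$.

The time $\tau$ of the first click is geometric with mean $1/\bar z$, and $A_\tau$ has law $\delta_\beta(\cdot\mid\theta)$. Regret is thus at most $1/z_0+TD_\beta$. By (7) and $(R+1)/\varepsilon\ge1$, this implies the stated bound.

*Information.* Everything the agent learns about $\mathcal E$ is contained in the record $(A_1,\dots,A_\tau)$. Let $\mathbb P_\theta$ be the law of this record given $\theta$. For $0<y\le1/2$, let $Q_y$ be its law when every arm clicks with probability $y$.

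The divergence of $\mathrm{Bernoulli}(z)$ from $\mathrm{Bernoulli}(y)$ is at most $z\log(z/y)+2y$. By Wald's identity,

$$D_{\mathrm{KL}}(\mathbb P_\theta\|Q_y)\le\frac1{\bar z}\sum_aq(a)\Big(z(\theta_a)\log\frac{z(\theta_a)}y+2y\Big)=D_{\mathrm{KL}}(\delta_\beta(\cdot\mid\theta)\|q)+\log\frac{\bar z}y+\frac{2y}{\bar z}.$$

Consider the values $y=z_0e^j$, for integers $j\ge0$, that do not exceed $\min\{\frac12,2e^\beta z_0\}$. There are at most $\beta+2$ of them. For each $\theta$, one satisfies $y\le\bar z<ey$, and then the last two terms above sum to at most $2$.

Apply (1) with $Q$ equal to the uniform mixture of these laws $Q_y$:

$$\mathbb I(\mathcal E;H_{T+1})\le r_\beta+2+\log(\beta+2)\le R+3-\beta\varepsilon+\log(\beta+2).$$

Finally, $\log(\varepsilon(\beta+2))\le\varepsilon(\beta+2)-1\le\beta\varepsilon+1$. The right side is therefore at most $R+\log(1/\varepsilon)+4$. ∎

## Appendix D. Proof of Theorem 4

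We use the following classical facts (Szegő, 1975; Borwein and Erdélyi, 1995).

**Fact 3.**

1. The shifted Legendre polynomials $L_j(u)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}iu^i$ are orthogonal on $[0,1]$. They satisfy $\int_0^1L_j^2=1/(2j+1)$ and $|L_j|\le L_j(0)=1$ on that interval.
2. (Markov's inequality.) A polynomial $g$ of degree at most $k$ with $|g|\le1$ on $[0,1]$ has $|g'|\le2k^2$ there.
3. The Hermite polynomials are defined by $e^{xy-x^2/2}=\sum_jx^j\mathrm{He}_j(y)/j!$. For standard normal $N$, they satisfy $\mathbb E[\mathrm{He}_j(N)^2]=j!$, $\mathrm{He}_j(u+N)=\sum_i\binom jiu^{j-i}\mathrm{He}_i(N)$ and $\mathbb E[\mathrm{He}_j(u+N)]=u^j$.

### D.1 Lower Bound

Let $\mu=\mathcal N(0,1)$, so that $p_x(y)=e^{xy-x^2/2}$. Let $\mathcal G$ be the polynomials of degree less than $k$, where $k\ge3$. Expanding $g\in\mathcal G$ in Legendre polynomials and applying Cauchy–Schwarz gives

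$$\|g\|_\infty^2\le\sum_{j<k}(2j+1)\int_0^1g^2=k^2\int_0^1g^2.$$

We may therefore take $\kappa=k^2/b$. Truncating the Hermite series shows that we may take

$$\xi=\sum_{j\ge k}\frac{\mathbb E|\mathrm{He}_j(N)|}{j!}\le\sum_{j\ge k}\frac1{\sqrt{j!}}\le\frac2{\sqrt{k!}}.$$

Choose the least $k\ge3$ with $k!\ge T^4$. Then $k\le Ck_T$ and $\sqrt\kappa\,\xi T\le C$. For small $D_0$, (6) gives $\mathcal I_T(D)\ge c/(Dk_T^2)$. Facts 1 and 2 complete the proof. ∎

### D.2 Upper Bound

We construct a two-stage test for Algorithm 1, with integer parameters $k\ge2$ and $m\ge8k^2$. For an arm of mean $1-u$, write $Z=1-Y\sim\mathcal N(u,1)$.

*A selective filter.* Let

$$g(u)=\frac1{k^2}\sum_{j<k}(2j+1)L_j(u)=\sum_{i<k}c_iu^i.$$

By Fact 3, $g(0)=1$, $|g|\le1$ on $[0,1]$, and $\int_0^1g^2=k^{-2}$. Markov's inequality gives $g\ge3/4$ on $[0,1/(8k^2)]$. The absolute coefficients of $L_j$ sum to at most $8^j$, so $\sum_i|c_i|\le8^k$.

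Put $G=\sum_ic_i\mathrm{He}_i$. Then $\mathbb E[G(Z)]=g(u)$. Fact 3 gives $\mathbb E[\mathrm{He}_i(Z)^2]^{1/2}\le2^i\sqrt{i!}$, and so

$$\mathbb E[G(Z)^2]^{1/2}\le V:=16^k\sqrt{k!}.$$

Let $\Lambda=8kV^2$, let $\widetilde G$ be $G$ clipped to $[-\Lambda,\Lambda]$, and set $\tilde g(u)=\mathbb E[\widetilde G(Z)]$. Then $|\tilde g-g|\le V^2/\Lambda=1/(8k)$. It follows that

$$\int_0^1\tilde g^2\le\frac2{k^2},\qquad\tilde g\ge\frac58\ \text{ on }\Big[0,\frac1{8k^2}\Big].\tag{8}$$

The filter outputs $O\in\{-1,1\}$ with $\mathbb E[O\mid Z]=\widetilde G(Z)/\Lambda$.

*Stage 1.* Apply this filter for $n_1=\lceil256\Lambda^2\log k\rceil$ pulls. Note that $n_1\le k^{C_1k}$ for an absolute constant $C_1\ge1$. The arm passes if the average percept is at least $1/(2\Lambda)$, and is rejected otherwise. Let $\pi(u)$ be the probability of passing.

By Hoeffding's inequality, the average deviates from its mean by $1/(8\Lambda)$ in a given direction with probability at most $k^{-2}$. So $\pi(u)\ge3/4$ where $\tilde g\ge5/8$, and $\pi(u)\le k^{-2}$ where $\tilde g\le3/8$. By (8), the set where $\tilde g>3/8$ has measure at most $15/k^2$. Hence

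$$\pi(u)\ge\frac34\ \text{ for }u\le\frac1m,\qquad\int_0^1\pi(u)\,du\le\frac{16}{k^2}.\tag{9}$$

The divergence of the Stage 1 percepts from independent fair signs is at most $n_1\tilde g(u)^2/\Lambda^2$. By (8), its integral over $u$ is at most $C\log k/k^2$.

*Stage 2.* If the arm passes, observe fresh unfiltered values $Z_1,Z_2,\dots$, with partial sums $S_n$. Reject at the first $n\le m^3$ with $S_n>4n^{2/3}$, and accept if there is no such $n$. Let $\tau$ be the number of pulls in this stage.

If $u\le1/m$, then $nu\le n^{2/3}$ for all $n\le m^3$. The probability of rejection is then at most

$$\sum_{n\ge1}e^{-9n^{1/3}/2}\le\int_0^\infty e^{-9x^{1/3}/2}\,dx<\frac1{10}.$$

For any $u>0$ and $n\ge(8/u)^3$, we have $4n^{2/3}\le nu/2$, so $\mathbb P(S_n\le4n^{2/3})\le e^{-nu^2/8}$. This has two consequences. An arm with $u\ge8/m$ is accepted with probability at most $e^{-8m}$. Also, for every $u\in(0,1]$,

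$$\mathbb E[\tau]\le(8/u)^3+1+8/u^2\le521/u^3.$$

Combining these estimates with (9), the full test satisfies

$$\bar\alpha\ge\frac1{2m},\qquad\int_0^1u\,\alpha(u)\,du\le\frac{8\bar\alpha}m+e^{-8m}\le\frac{9\bar\alpha}m.$$

As the reference law for Stage 2, apply the same stopping rule to unit-variance normal observations whose common mean is drawn from $\mathcal N(0,1)$. After $n$ observations, the log likelihood ratio of the true law to this reference is

$$\frac12\log(1+n)+uS_n-\frac{nu^2}2-\frac{S_n^2}{2(n+1)}\le\frac12\log(1+n)+\frac{u^2}2.$$

This bound holds on every path, and so it holds at $n=\tau$. By Jensen's inequality, the Stage 2 divergence is at most $4+\frac32\log(1/u)$.

*Combining the stages.* Use the chain rule for divergence, split the integral at $u=k^{-2}$, and apply (9). The average divergence of the full test is at most

$$\frac{C\log k}{k^2}+\int_0^1\pi(u)\Big(4+\frac32\log\frac1u\Big)du\le\frac{C\log k}{k^2}.$$

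Lemma 4 now gives

$$\mathbb I(\mathcal E;H_{T+1})\le\frac{Cm\log k}{k^2},\qquad\mathrm{BayesRegret}(T)\le\frac{2m(n_1+m^3)}b+T\Big(\frac9{b^2m}+e^{-bK/(2m)}\Big).$$

Choose

$$m=\Big\lceil\frac{27}{b^2D}\Big\rceil,\qquad k=\min\Big\{\Big\lfloor\frac{k_T}{2C_1}\Big\rfloor,\ \big\lfloor D^{-1/2}\big\rfloor\Big\}.$$

Then $m\ge8k^2$ and $n_1\le\sqrt T$. For $T\ge D^{-6}$, $K\ge D^{-2}$ and small $D_0$, we have $k\ge2$, and each of the three regret terms is at most $TD/3$.

If the first entry attains the minimum defining $k$, the information acquired is at most $C\log k_T/(Dk_T^2)$. If the second does, it is at most $C\log(1/D)$. Fact 2 turns these two bounds into the stated one. ∎
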